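# Softmax attention learns one head per cluster

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a multi-head softmax attention layer trained to reconstruct its own input, with no labels and no penalty other than weight decay. The tokens follow a Gaussian mixture with $K$ orthonormal centroids and an arbitrary noise level. For $K$ larger than a constant and a small inverse temperature, we prove that gradient descent from almost every initialization in a ball assigns a different head to each cluster, with at most one exception, and switches the remaining heads off. At the global minimizers of the population risk, the active heads are exactly proportional to the $K$ centered centroids. The conditions on the temperature and on the sequence length are polynomial. With linear attention, the same training produces no specialization. The difference is explained by a principle valid for every sub-Gaussian token distribution: the layer performs a principal component analysis, and the softmax then rotates the heads so as to maximize a third-moment contrast. We classify the local maximizers of this contrast for mixtures, and extend the recovery guarantee to unequal weights and non-Gaussian clusters.

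## 1 Introduction

The heads of a trained Transformer often take on distinct roles, although nothing in the architecture tells them apart. Theoretical accounts of this division of labor mostly concern supervised tasks (Chen et al., 2024; Sagitova et al., 2026). Without labels, the simplest form of the question is whether the heads of one layer share out the clusters of their input.

Maulen-Soto, Marion and Boyer (2025) introduced a model for this question, in which rank-one heads are trained to reconstruct tokens drawn from a Gaussian mixture. They prove that two linear heads converge to two orthonormal centroids, provided that training starts on a manifold defined by these unknown centroids. From a random start, their experiments show that the heads mix the clusters, and they add a penalty to separate them. They treat softmax heads numerically, with another such penalty. This leaves open whether attention finds clusters by itself.

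Later work does not settle the matter. On Gaussian tokens, softmax attention becomes linear for long sequences (Boursier and Boyer, 2025), and one head trained by reconstruction finds the first principal component (Maulen-Soto and Boyer, 2026). On mixtures, Gabet et al. (2026) prove training guarantees for supervised two-class classification. They also show that two softmax heads can represent a Bayes denoiser, whose training they study numerically. Transformers can emulate EM and Lloyd's algorithm (He et al., 2025; Park et al., 2026), but these constructions do not show that training discovers the clusters. Even the likelihood of a Gaussian mixture has bad local maxima, which trap randomly initialized EM with high probability on some instances with many components (Jin et al., 2016).

**Contributions.** We show that the softmax nonlinearity is enough to separate the heads. We first prove that, for any sub-Gaussian data and a small inverse temperature, every local minimizer of the reconstruction risk is close to a principal frame that satisfies the second-order conditions for maximizing an explicit third-moment contrast (Theorem 3.1). We then classify these frames for mixtures with many clusters (Theorem 3.3). This yields convergence of gradient descent from generic initializations on finite data (Theorem 3.4), and exact recovery at the population level (Theorem 3.5). Linear heads trained in the same way do not specialize (Proposition 4.1). To our knowledge, this is the first proof that unsupervised training of multi-head softmax attention recovers mixture components from a random initialization.

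Third moments are known to identify spherical mixtures (Hsu and Kakade, 2013), and the contrast that we find is related to varimax (Kaiser, 1958) and to criteria from source separation (Cardoso and Souloumiac, 1993). The new point is that attention training optimizes it without being asked to. The closest landscape result is that the entrywise $\ell^4$ norm has no spurious local maximizer on the orthogonal group, as conjectured by Zhai et al. (2020) and proved by Boumal (2024) and Jin (2026). The first step of our classification is Jin's pivot argument. That argument does not suffice here, because the softmax centers its values and $K$ clusters then span only $K-1$ dimensions. Non-global maximizers appear, and the centering error, of order $K^{-1/2}$, exceeds the curvature, of order $K^{-1}$, that a pivot detects at diffuse configurations. We handle these configurations by averaging over many rotations.

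**Organization.** Section 2 describes the model. Section 3 states the results on training and their generalizations. Section 4 compares softmax and linear heads. The proofs are in the appendices.

## 2 A starter on softmax heads and mixtures

**Data distribution.** A sequence $\mathbb X=(X_1,\dots,X_L)$ consists of independent copies of a random vector $X\in\mathbb R^d$ with mean $m$ and covariance $\Sigma$. We encode the third central moment by
$$\tau(u)=\mathbb E\big[\langle u,X-m\rangle^2(X-m)\big],\qquad u\in\mathbb R^d .$$
Our main example is the $K$-component version of the model of Maulen-Soto et al. (2025),
$$X\sim\frac1K\sum_{k=1}^K\mathcal N(\mu_k^\star,\sigma^2I_d),\tag{$\mathrm P_\sigma$}$$
with orthonormal centroids and any $\sigma\ge0$. The centered centroids are $\nu_k=\mu_k^\star-m$.

**Attention-based predictors.** We use the same softmax heads, with tied rank-one keys and queries and identity values. We apply them to the centered tokens $x_\ell=X_\ell-\frac1L\sum_jX_j$. The parameter is a matrix $\mu\in\mathbb R^{H\times d}$ with rows $\mu_1,\dots,\mu_H$, and
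$$T^{\lambda,\mu}(\mathbb X)_\ell=\frac1\lambda\sum_{h=1}^H\ \sum_{j=1}^L\frac{\exp(\lambda\, x_\ell^\top\mu_h\mu_h^\top x_j)}{\sum_{i}\exp(\lambda\, x_\ell^\top\mu_h\mu_h^\top x_i)}\,x_j .$$
The output gain $1/\lambda$ keeps the predictor of order one when the inverse temperature $\lambda>0$ is small. Its limit as $\lambda\to0$ is linear attention,
$$T^{0,\mu}(\mathbb X)_\ell=\frac1L\sum_{h,j}(x_\ell^\top\mu_h\mu_h^\top x_j)\,x_j .$$

**Risk and GD iterates.** The loss on one sequence is
$$\frac1L\sum_{\ell=1}^L\|x_\ell-T^{\lambda,\mu}(\mathbb X)_\ell\|^2+2\eta\|\mu\|_F^2 .$$
The weight decay $\eta>0$ replaces the unit-norm constraint of the original model. We write $\mathcal R(\mu)$ for the average of this loss over $n\ge1$ independent sequences, and $n=\infty$ stands for its expectation. Training is by gradient descent,
$$\mu^{t+1}=\mu^t-\gamma\nabla\mathcal R(\mu^t).\tag{GD}$$
Permuting the heads or changing their signs does not alter the predictor. We call this *relabeling*.

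**Conventions.** A number $D\ge2$ is *admissible* if
$$d,\ H,\ \eta,\ \eta^{-1}\le D,\qquad \mathbb E\,e^{\|X-m\|^2/D}\le2,\qquad |s^2-\eta|\ge 1/D\ \text{ for every eigenvalue $s$ of }\Sigma .$$
Any larger number is again admissible, so $D$ also serves as an accuracy and confidence parameter. Let $\mathbb B=\{\|\mu\|_F\le D^5\}$. An *approximate local minimizer* is a point $\mu\in\mathbb B$ with $\|\nabla\mathcal R(\mu)\|_F\le\lambda^2$ and $\nabla^2\mathcal R(\mu)\succeq-\lambda^2I$.

## 3 Training dynamics: Each active head learns one centroid

### 3.1 Theoretical analysis

**Preliminary computations.** Let $V$ be the span of the eigenvectors of $\Sigma$ with eigenvalue larger than $\sqrt\eta$. Let $W_\star$ equal $(\Sigma^2-\eta I)\Sigma^{-3}$ on $V$ and zero on $V^\perp$. Define
$$\mathcal M=\{\mu:\mu^\top\mu=W_\star\},\qquad \mathcal C(\mu)=\sum_{h=1}^H\tau(\mu_h)^\top(I-\Sigma W_\star)\,\tau(\mu_h).$$
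The manifold $\mathcal M$ is one orbit of the rotations $\mu\mapsto O\mu$, $O\in\mathrm O(H)$, which mix the heads. The matrix $I-\Sigma W_\star$ equals $\eta\Sigma^{-2}$ on $V$ and $I$ on $V^\perp$.

We call $\mu$ an *$\varepsilon$-local maximizer* of a function $\varphi$ if, for every skew-symmetric $\Omega\in\mathbb R^{H\times H}$ with $\|\Omega\|_F=1$,
$$\Big|\frac{d}{dt}\varphi(e^{t\Omega}\mu)\Big|\le\varepsilon\quad\text{and}\quad\frac{d^2}{dt^2}\varphi(e^{t\Omega}\mu)\le\varepsilon\qquad\text{at }t=0 .$$

**Theorem 3.1.** *There is an absolute constant $C$ with the following property. Let $D$ be admissible, $H\ge\dim V$, $0<\lambda\le D^{-C}$, $L\ge D^C$ and $1\le n\le\infty$. With probability at least $1-1/D$, every approximate local minimizer of $\mathcal R$ lies within $1/D$ of a point of $\mathcal M$ that is a $1/D$-local maximizer of $\mathcal C$.*

Thus the covariance determines $\sum_h\mu_h\mu_h^\top$, and the third moment governs how this matrix is split among the heads. No mixture structure is assumed. For Gaussian tokens, $\mathcal C$ vanishes.

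We now compute the contrast for mixtures. Consider weights $\pi_k>0$ summing to one and vectors $\nu_k$ such that
$$\sum_k\pi_k\nu_k=0,\quad\sum_k\pi_k\nu_k\nu_k^\top=\beta\,\Pi,\quad\Sigma=\beta\,\Pi+\sigma^2I,\quad\tau(u)=\sum_k\pi_k\langle u,\nu_k\rangle^2\nu_k,\tag{1}$$
where $\Pi$ is an orthogonal projector of rank $K-1$. Model $(\mathrm P_\sigma)$ satisfies (1) with $\pi_k=\beta=1/K$. We take the weight decay in the spectral gap and set
$$s=\beta+\sigma^2,\qquad\sigma^4<\eta<s^2,\qquad r=\sqrt{(s^2-\eta)/s^3}.\tag{2}$$
Let $v=(\sqrt{\pi_k})_{k\le K}$ and $P=I_K-vv^\top$. Let $J\in\mathbb R^{K\times d}$ have rows $\sqrt{\pi_k/\beta}\,\nu_k$.

**Lemma 3.2.** *Under (1) and (2), $\mathcal M=\{rUJ:U\in\mathbb R^{H\times K},\ U^\top U=P\}$. Moreover $\mathcal C(rUJ)=4K\eta\beta^3r^4s^{-2}\,\Phi(U)$, where, with $u_h$ the rows of $U$,*
$$\Phi(U)=\frac1{4K}\sum_{h=1}^H\Big(\sum_{k=1}^K\frac{U_{hk}^4}{\pi_k}-\|u_h\|^4\Big).$$

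The entry $U_{hk}$ is a rescaling of the score $\langle\mu_h,\nu_k\rangle$ that head $h$ gives to cluster $k$.

**Optimality conditions.** For equal weights and a set $S\subset[K]$ with $|S|\ge K-1$, define a configuration $\mu^S$ by $\mu_h^S=0$ for $h\notin S$ and, for $k\in S$,
$$\mu^S_k=r\,\nu_k\quad\text{if }S=[K],\qquad\qquad\mu^S_k=r\Big(\nu_k-\frac{\nu_j}{1+\sqrt K}\Big)\quad\text{if }S=[K]\setminus\{j\}.\tag{3}$$
These configurations lie on $\mathcal M$, and we write $\mu^S=rU^SJ$.

**Theorem 3.3.** *For every $R\ge1$ there are constants $K_0$ and $C_R$ with the following property. Assume that*
$$K\ge K_0,\qquad K\le H\le RK,\qquad R^{-1}\le K\pi_k\le R\ \text{ for all }k.\tag{4}$$
*Let $U$ satisfy $U^\top U=P$ and be an $\varepsilon$-local maximizer of $\Phi$, with $\varepsilon\le K^{-6}$. Then, after relabeling, there is a set $S\subset[K]$ with $|S|\ge K-1$ such that*
$$\|u_k-e_k\|\le C_R/\sqrt K\quad(k\in S),\qquad\qquad\|u_h\|<1/K\quad(h\notin S).$$
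*For equal weights, one has $\|U-U^S\|_F\le24\sqrt K\,\varepsilon$. In that case every $U^S$ is a strict local maximizer, and among them only $U^{[K]}$ is a global one.*

**Convergence analysis.** Combining the two theorems gives our main result.

**Theorem 3.4.** *There is an absolute constant $C$ with the following property. Consider the model $(\mathrm P_\sigma)$ under (2) and (4). Let $D$ be admissible, $0<\lambda,\gamma\le D^{-C}$, $L\ge D^C$ and $1\le n<\infty$. With probability at least $1-1/D$ over the data, for Lebesgue-almost every initialization with $\|\mu^0\|_F\le D$, the iterates (GD) converge. After relabeling, their limit satisfies*
$$\|\mu^\infty-\mu^S\|_F\le r/D\qquad\text{for some }S\subset[K]\text{ with }|S|\ge K-1 .$$

The clusters need not be well separated, and one training sequence suffices. For the population risk, the directions carry no bias from the finite values of $\lambda$ and $L$.

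**Theorem 3.5.** *Under the assumptions of Theorem 3.4, but with $n=\infty$, let $\mu\in\mathbb B$ be a critical point of $\mathcal R$ with positive semidefinite Hessian. After relabeling, $\mu$ lies within $r/D$ of some $\mu^S$, the heads outside $S$ are exactly zero, and there are scalars $r'>0$ and $\zeta$ such that, for all $k\in S$,*
$$\mu_k=r'\nu_k\quad\text{if }S=[K],\qquad\qquad\mu_k=r'(\nu_k-\zeta\nu_j)\quad\text{if }S=[K]\setminus\{j\}.$$
*Every global minimizer of $\mathcal R$ is of the first kind.*

The sign of an active head can be fixed without labels, by requiring $\langle\mu_k,\tau(\mu_k)\rangle>0$. When $S=[K]$, assigning a token to the head with the largest score $\langle\mu_k,X-m\rangle$ is then exactly the Bayes classifier. When $S=[K]\setminus\{j\}$, cluster $j$ acts as a reference category. It is not lost: the heads in (3) sum to $-r\sqrt K\,\nu_j$, so they still determine all the centered centroids.

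### 3.2 Generalizations

**Unequal weights and non-Gaussian clusters.** Only three moments of the data matter, and only approximately.

**Theorem 3.6.** *There is an absolute constant $C$ with the following property. Let $(\Sigma,\tau)$ satisfy (1), (2) and (4), with $\beta\ge1/D$. Suppose that the covariance and third central moment of the tokens are within $D^{-C}$ of $(\Sigma,\tau)$, and that $D$ is admissible, with the spectral condition imposed on this $\Sigma$. Take $\lambda,\gamma,L,n$ as in Theorem 3.4. With probability at least $1-1/D$, (GD) converges from almost every initialization with $\|\mu^0\|_F\le D$. After relabeling, for some $S\subset[K]$ with $|S|\ge K-1$,*
$$\Big\|\frac{\mu^\infty_k}r-\frac{\nu_k}{\|\nu_k\|}\Big\|\le\frac{C_R+1}{\sqrt K}\quad(k\in S),\qquad\qquad\frac{\|\mu_h^\infty\|}r\le\frac2K\quad(h\notin S).$$

**Non-orthogonal centroids.** Consider a sub-Gaussian mixture in $\mathbb R^{K-1}$ with mean zero, identity covariance and weights as in (4). This is the form that the data take after projection on their first $K-1$ principal components and whitening. If the total within-cluster variance is at most $D^{-C'}$, for a suitable absolute $C'$, then Theorem 3.6 applies with $\beta=1$, $\sigma=0$ and $\eta=1/2$ (Appendix C.1). After this preprocessing, the result therefore covers all affinely independent centroids and all sufficiently concentrated cluster shapes.

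**Independent components.** The same mechanism separates independent sources, with no restriction on their number.

**Proposition 3.7.** *Let $X=\sum_{k=1}^dY_ka_k$, where $(a_k)$ is an orthonormal basis and the $Y_k$ are independent and standardized, with $|\mathbb EY_k^3|\ge1/D$. Let $H\ge d$ and $\eta=1/2$, and take $D,\lambda,\gamma,L,n$ as in Theorem 3.4. With probability at least $1-1/D$, (GD) converges from almost every initialization with $\|\mu^0\|_F\le D$. After relabeling, its limit is within $1/D$ of $(a_1,\dots,a_d,0,\dots,0)/\sqrt2$.*

## 4 Softmax as an implicit regularizer

Since $\lambda$ is small, one might expect linear attention to behave in the same way. To compare the two, define the *selectivity* for cluster $k$ by
$$\mathrm{sel}_k(\mu)=\frac{\max_h\langle\mu_h,\nu_k\rangle^2}{\sum_h\langle\mu_h,\nu_k\rangle^2},$$
with $0/0=0$.

**Proposition 4.1.** *Take the setting of Theorem 3.4, with $\mu^0$ uniform on the unit Frobenius ball and independent of the data.*

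1. *With softmax heads, with probability at least $1-1/D$, one has $\mathrm{sel}_k(\mu^\infty)\ge1-O(1/K)$ for all clusters but at most one.*
2. *With linear heads, at any given iteration $t$, with probability at least $1-2/H$, one has $\mathrm{sel}_k(\mu^t)\le6\log(H)/H$ for all clusters.*

The outcome of training is thus discontinuous at $\lambda=0$. In particular, weight decay alone does not cause specialization. Its role is to leave a residual $I-\Sigma W_\star$ on $V$, which the quadratic term of the softmax reduces best when the heads specialize.

This also explains the penalty that Maulen-Soto et al. (2025) chose by hand. Under $(\mathrm P_\sigma)$, the sum $\sum_h\langle\mu_h,X-m\rangle^2$ is the same at all points $\mu=rUJ$ of $\mathcal M$. Expanding its square gives
$$\sum_{h<h'}\mathbb E\big[\langle\mu_h,X-m\rangle^2\langle\mu_{h'},X-m\rangle^2\big]=\text{const}-\frac{2r^4}K\,\Phi(U)-\text{const}'\sum_h\|\mu_h\|^4 .$$
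The left side is their penalty, applied to centered tokens. By Lemma A.1 below, the first-order effect of the softmax on $\mathcal M$ is to add $-\lambda\,\mathcal C$ to the risk. Up to a term that involves only the norms of the heads, the softmax generates the same penalty.

## 5 Conclusion

A softmax attention layer trained by plain reconstruction distributes the clusters of a mixture among its heads, whereas its linearization does not. The cause is a third-moment contrast, which breaks the rotational symmetry between heads.

The results have four limits. The inverse temperature is polynomially small, so the clustering shows in the parameters and scores while the output stays nearly linear. The constants $K_0$ and $C$ are not computed. Some lower bound on $K$ is needed for this mechanism, since for equal weights and $K\le3$ the function $\Phi$ depends only on the norms of the heads. General centroid geometries require whitening and concentrated clusters. Finally, although the landscape results hold at polynomial tolerance, we give no iteration count for unperturbed gradient descent.

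## References

- P.-A. Absil, R. Mahony and B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. *SIAM J. Optim.*, 16(2), 2005.
- N. Boumal. Maximizing the 4-norm over orthogonal matrices has a benign landscape. *Race to the Bottom* (blog), 2024.
- E. Boursier and C. Boyer. Softmax as linear attention in the large-prompt regime: a measure-based perspective. arXiv:2512.11784, 2025.
- J.-F. Cardoso and A. Souloumiac. Blind beamforming for non-Gaussian signals. *IEE Proc. F*, 140(6), 1993.
- S. Chen, H. Sheen, T. Wang and Z. Yang. Training dynamics of multi-head softmax attention for in-context learning: emergence, convergence, and optimality. *COLT*, 2024.
- S. Gabet, E. Boursier and C. Boyer. Softmax attention on Gaussian mixtures: linear when it can, selective when it must. arXiv:2610.11798, 2026.
- Y. He, H.-Y. Chen, Y. Cao, J. Fan and H. Liu. Transformers versus the EM algorithm in multi-class clustering. arXiv:2502.06007, 2025.
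- D. Hsu and S. Kakade. Learning mixtures of spherical Gaussians: moment methods and spectral decompositions. *ITCS*, 2013.
- C. Jin, Y. Zhang, S. Balakrishnan, M. Wainwright and M. Jordan. Local maxima in the likelihood of Gaussian mixture models: structural results and algorithmic consequences. *NeurIPS*, 2016.
- D. Jin. Local maxima of the entrywise $\ell_4$ norm on the orthogonal group. arXiv:2607.12431, 2026.
- M. Journée, F. Bach, P.-A. Absil and R. Sepulchre. Low-rank optimization on the cone of positive semidefinite matrices. *SIAM J. Optim.*, 20(5), 2010.
- H. Kaiser. The varimax criterion for analytic rotation in factor analysis. *Psychometrika*, 23, 1958.
- J. Lee, M. Simchowitz, M. Jordan and B. Recht. Gradient descent only converges to minimizers. *COLT*, 2016.
- R. Maulen-Soto and C. Boyer. Attention-based PCA. arXiv:2605.18315, 2026.
- R. Maulen-Soto, P. Marion and C. Boyer. Attention-based clustering. *NeurIPS*, 2025. arXiv:2505.13112.
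- C. Park, K. Clarkson, L. Horesh, T. Ito and P. Ram. Leaner transformers can easily learn to cluster. arXiv:2610.09760, 2026.
- M. Sagitova, O. Duranthon and L. Zdeborová. Specialization of softmax attention heads: insights from the high-dimensional single-location model. arXiv:2603.03993, 2026.
- M. Shub. *Global Stability of Dynamical Systems*. Springer, 1987.

## Appendix A. From the risk to the contrast

In Appendices A and C, $a\lesssim b$ means $a\le D^{O(1)}b$ with an absolute exponent, and $C^2$ norms are taken on $\mathbb B$. To cover Theorem 3.6, we allow the true covariance and third moment to differ from $(\Sigma,\tau)$ by at most $\omega\le D^{-C}$.

### A.1 Expansion of the risk

Let $\mathcal F$ be the risk of the linear layer $T^{0,\mu}$, weight decay included, and write $\mathcal R=\mathcal F+\lambda\mathcal G$. The function $\mathcal F$ depends only on $W=\mu^\top\mu$. It is therefore *exactly* invariant under rotations of the heads, for all $n$ and $L$. Set
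$$f(\mu)=\operatorname{tr}\Sigma-2\operatorname{tr}\big((\Sigma^2-\eta I)W\big)+\operatorname{tr}(\Sigma^2W\Sigma W),\qquad g(\mu)=-\sum_h\tau(\mu_h)^\top(I-\Sigma W)\tau(\mu_h).$$

**Lemma A.1.** *For $0<\lambda\le1$, one has $\mathbb E\big[\|\mathcal F-f\|_{C^2}+\|\mathcal G-g\|_{C^2}\big]\lesssim\lambda+L^{-1/2}+\omega$.*

*Proof.* By the triangle inequality it suffices to treat one sequence. The integrable bounds below also justify differentiating under the expectation when $n=\infty$. Let
$$\psi(\theta)=\log\frac1L\sum_je^{\langle\theta,x_j\rangle},\qquad\mathcal E=\frac1L\sum_je^{\|x_j\|^2/(12D)}\ge1 .$$
Let $\bar X$ be the mean of the sequence. From $\|x_j\|^2\le2\|X_j-m\|^2+2\|\bar X-m\|^2$ and Jensen's inequality, we get $\mathcal E^3\le\frac1L\sum_je^{\|X_j-m\|^2/D}$. Hence $\mathbb E\,\mathcal E^3\le2$.

The $x_j$ are centered, so $\psi\ge0$, and the softmax weight of $x_j$ under the tilt $\theta$ is at most $e^{\langle\theta,x_j\rangle}/L$. We separate the tokens according to whether $\|x_j\|\le24D\|\theta\|$. This bounds the $p$-th absolute moment of the tilted measure by $(24D\|\theta\|)^p+C_pD^{p/2}\mathcal E$. The tensor $\nabla^p\psi(\theta)$ is a cumulant of that measure, so it obeys the same bound up to a factor depending on $p$.

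Put $\theta_{h\ell}=\langle x_\ell,\mu_h\rangle\mu_h$. Since $\nabla\psi(0)=0$,
$$T^{\lambda,\mu}(\mathbb X)_\ell=\frac1\lambda\sum_h\nabla\psi(\lambda\theta_{h\ell})=\sum_h\int_0^1\nabla^2\psi(t\lambda\theta_{h\ell})\,\theta_{h\ell}\,dt .$$
On $[0,1]\times\mathbb B$, its derivatives of order at most four in $(\lambda,\mu)$ are $\lesssim(1+\|x_\ell\|)^{O(1)}\mathcal E$. Those of the loss are therefore $\lesssim\mathcal E^3$.

Let $\hat\Sigma,\hat\tau$ be the empirical central moments of the sequence. At $\lambda=0$, the predictor equals $\hat\Sigma Wx_\ell$, and its $\lambda$-derivative equals $\frac12\sum_h\langle x_\ell,\mu_h\rangle^2\hat\tau(\mu_h)$. So the loss and its $\lambda$-derivative at zero are $f$ and $g$ with $(\hat\Sigma,\hat\tau)$ in place of $(\Sigma,\tau)$. By Taylor's formula, $\mathcal G$ differs from this derivative by $\lesssim\lambda\mathcal E^3$ in $C^2$.

Finally, $f$ and $g$ are polynomials of bounded degree in $(\mu,\Sigma,\tau)$. For each fixed $p$, the Marcinkiewicz–Zygmund inequality bounds the $L^p$ norms of $\hat\Sigma-\Sigma$ and $\hat\tau-\tau$ by $D^{O(1)}L^{-1/2}+\omega$. Hölder's inequality concludes. ∎

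Let $\delta=D^{-q}$, where $q$ is an absolute constant that we take as large as needed. By Markov's inequality, if $C$ is large enough in terms of $q$, then with probability at least $1-1/D$,
$$\|\mathcal F-f\|_{C^2}+\|\mathcal G-g\|_{C^2}+\lambda\le\delta.\tag{5}$$
For $n=\infty$ this bound is deterministic. We work on the event (5) from now on.

### A.2 Proof of Theorem 3.1

Let $\mu$ be an approximate local minimizer. By (5),
$$\|\nabla f(\mu)\|_F\lesssim\delta,\qquad\nabla^2f(\mu)\succeq-D^{O(1)}\delta\,I.\tag{6}$$

*The heads are close to $V$.* Let $\Pi$ and $\Pi^\perp$ project on $V$ and $V^\perp$. In an eigenbasis of $\Sigma$, the last term of $f$ is $\sum_{i,j}s_i^2s_jW_{ij}^2$. It does not decrease when the $V^\perp$ components of the heads are dilated. Hence
$$\langle\nabla f(\mu),\mu\Pi^\perp\rangle\ge4\operatorname{tr}\big((\eta I-\Sigma^2)\Pi^\perp W\big)\ge\tfrac4D\|\mu\Pi^\perp\|_F^2 .$$
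So $\|\mu\Pi^\perp\|_F\lesssim\delta$, and $\mu'=\mu\Pi$ still satisfies (6).

*The heads are close to $\mathcal M$.* This is a quantitative form of the rank-deficiency argument of Journée et al. (2010). Let $Z$ be the gradient of $f$ with respect to the symmetric matrix $W$. At any point $\mu$, with $\dot W=\mu^\top N+N^\top\mu$,
$$\nabla f=2\mu Z,\qquad\nabla^2f[N,N]=2\langle Z,N^\top N\rangle+2\operatorname{tr}(\Sigma^2\dot W\Sigma\dot W).\tag{7}$$
We apply this at $\mu'$ and restrict all matrices to $V$, which we may assume nonzero.

If all singular values of $\mu':V\to\mathbb R^H$ are at least $\sqrt\delta$, then $\|Z\|\lesssim\sqrt\delta$. Otherwise, since $H\ge\dim V$, there is a unit vector $x\in\mathbb R^H$ with $\|\mu'^\top x\|\le\sqrt\delta$. Taking $N=xz^\top$ with $z\in V$ then gives $Z\succeq-D^{O(1)}\delta I$.

On $V$, the function $f$ is $2\eta^{3/2}$-strongly convex in $W$, and its gradient vanishes at $W_\star$. In both cases,
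$$2\eta^{3/2}\|W-W_\star\|_F^2\le\langle Z,W-W_\star\rangle=\langle\mu'Z,\mu'\rangle-\langle Z,W_\star\rangle\lesssim\sqrt\delta .$$
Write $\mu'=QW^{1/2}$ with $Q:V\to\mathbb R^H$ an isometry, and set $\bar\mu=QW_\star^{1/2}\in\mathcal M$. Since $\|W^{1/2}-W_\star^{1/2}\|\le\|W-W_\star\|^{1/2}$, we obtain $\|\mu-\bar\mu\|_F\lesssim\delta^{1/8}$.

*Rotations see only the softmax term.* Let $\Omega$ be skew-symmetric with $\|\Omega\|_F=1$. Along $t\mapsto e^{t\Omega}\mu$, the first derivative of $\mathcal R$ at zero is $\lesssim\lambda^2$ in absolute value, and the second is at least $-D^{O(1)}\lambda^2$. The function $\mathcal F$ is constant on this curve. Dividing by $\lambda$, the same bounds hold for $\mathcal G$ with $\lambda$ in place of $\lambda^2$. We replace $\mathcal G$ by $g$ using (5), and then $\mu$ by $\bar\mu$. Since $g=-\mathcal C$ on $\mathcal M$, we conclude that
$$\|\mu-\bar\mu\|_F\le\varepsilon\ \text{ and $\bar\mu$ is an $\varepsilon$-local maximizer of }\mathcal C,\qquad\text{with }\varepsilon\lesssim\delta^{1/8}.\tag{8}$$
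Taking $q$ large proves the theorem. ∎

### A.3 Proof of Lemma 3.2

By (1), $J^\top J=\Pi$ and $J^\top v=0$, so $JJ^\top=P$. By (2), $V$ is the range of $\Pi$ and $W_\star=r^2\Pi$. This gives the description of $\mathcal M$. For $u\perp v$ and the head $z=rJ^\top u$, one has $\langle z,\nu_k\rangle=r\sqrt{\beta/\pi_k}\,u_k$. Thus $\tau(z)=r^2\beta^{3/2}J^\top y$ with $y_k=u_k^2/\sqrt{\pi_k}$, and
$$\|\tau(z)\|^2=r^4\beta^3\,y^\top Py=r^4\beta^3\Big(\sum_k\frac{u_k^4}{\pi_k}-\|u\|^4\Big).$$
Finally, $\tau(z)\in V$, where $I-\Sigma W_\star$ acts as $\eta/s^2$. ∎

### A.4 Convergence of gradient descent

**Lemma A.2.** *Let $n<\infty$ and $\gamma\le D^{-C}$. On the event (5), for almost every $\mu^0$ with $\|\mu^0\|_F\le D$, the iterates (GD) converge to a critical point in $\mathbb B$ with positive semidefinite Hessian.*

*Proof.* Admissibility gives $\operatorname{tr}\Sigma\le D$. Hence $\mathcal R(\mu^0)\le D(1+D^3)^2+2D^3+1\le4D^7$. Since $\mathcal R\ge2\eta\|\mu\|_F^2$, the corresponding sublevel set lies in the ball of radius $\sqrt2D^4\le D^5-1$. Moreover $\|\mathcal R\|_{C^2}\lesssim1$. By induction, every step has length at most one and decreases $\mathcal R$ by at least $\frac\gamma2\|\nabla\mathcal R(\mu^t)\|_F^2$.

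The risk is real analytic because $n<\infty$. A bounded gradient sequence with this descent property for an analytic function converges (Absil et al., 2005, Theorem 3.2), and its limit is critical.

We finish as in Lee et al. (2016). The update map is a local diffeomorphism on the interior of $\mathbb B$. Consider a critical point whose Hessian has a negative eigenvalue. By the center-stable manifold theorem (Shub, 1987, Theorem III.7), it has a neighborhood in which the points whose forward orbit never leaves form a null set. Countably many such neighborhoods cover all these critical points, and preimages of null sets under local diffeomorphisms are null. ∎

## Appendix B. Proof of Theorem 3.3

In this appendix, $C$ and $O(\cdot)$ depend only on $R$. The symbol $o(1)$ denotes a quantity bounded by a function of $(K,R)$ that tends to zero as $K\to\infty$.

Put $\kappa=1/K$ and $w_k=1/(K\pi_k)\in[1/R,R]$. Let $c_k$ be the columns of $U$, and let $\rho_h=\|u_h\|^2$. The matrix $G=UU^\top$ is an orthogonal projector of rank $K-1<H$. In particular $\rho_h\le1$ and $\sum_h\rho_h=K-1$. Also $\|c_k\|^2=1-\pi_k$. We use Schur's test: a matrix whose absolute row and column sums are at most $t$ has norm at most $t$ on every $\ell^p$.

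### B.1 First- and second-order conditions

The gradient of $\Phi$ is $\Gamma_{hk}=w_kU_{hk}^3-\kappa\rho_hU_{hk}$, and $\|\Gamma\|\le C$. The Hessian, evaluated at a matrix $\Xi$ with rows $\xi_h$, is
$$\mathcal Q(\Xi)=\sum_hq_h(\xi_h),\qquad q_h(\xi)=3\sum_kw_kU_{hk}^2\xi_k^2-\kappa\rho_h\|\xi\|^2-2\kappa\langle u_h,\xi\rangle^2 .$$
Since $\sum_k1/w_k=K$, the Cauchy–Schwarz inequality gives
$$q_h(\xi)\ge-\kappa\|\xi\|^2,\qquad\theta_h:=\sum_kw_kU_{hk}^4-\kappa\rho_h^2\ge0.\tag{9}$$
Note also that $q_h(u_h)=3\theta_h$.

Let $N=\Gamma U^\top$ and $M=\frac12G(N+N^\top)G$. Then $N_{hh}=\theta_h$ and $NG=N$. The first derivative of $\Phi$ along $e^{t\Omega}U$ is $\langle N,\Omega\rangle$. This gives the first of the following bounds, and the second follows because $GN-N=(G-I)(N-N^\top)$:
$$\|N-N^\top\|_F\le2\varepsilon,\qquad\|M-N\|_F\le3\varepsilon.\tag{10}$$
The second derivative is $\mathcal Q(\Omega U)-\langle N,\Omega^\top\Omega\rangle$. Taking $\Omega=xy^\top-yx^\top$ yields, for all $x,y\in\mathbb R^H$,
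$$\mathcal Q\big((xy^\top-yx^\top)U\big)\le\|y\|^2x^\top Mx+\|x\|^2y^\top My-2\langle x,y\rangle\,x^\top My+8\varepsilon\|x\|^2\|y\|^2.\tag{11}$$
Choosing unit vectors $x\in\ker G$ and $y\in\operatorname{range}G$, and using (9), we get
$$M':=M+2\kappa G\succeq0.\tag{12}$$

### B.2 Every entry is close to $0$ or $\pm1$

This step adapts the pivot of Jin (2026). Fix an entry $(b,a)$ and put
$$t=U_{ba}^2,\qquad z=\sum_{k\ne a}w_kU_{bk}^4+\sum_{h\ne b}w_aU_{ha}^4 .$$
Apply (11) with $x=e_b$ and $y=c_a$, noting that $U^\top c_a=Pe_a=e_a+O(K^{-1/2})$. By (10), the right side is $z+O(K^{-1/2})$. The argument of $\mathcal Q$ is $e_be_a^\top-c_au_b^\top$, up to $O(K^{-1/2})$ in Frobenius norm. Keeping only row $b$ and column $a$ in the nonnegative part of $\mathcal Q$ gives
$$3w_at(1-t)^2+(3t-1)z\le CK^{-1/2}.\tag{13}$$

Call the entry *large* if $t\ge1/3$. Then (13) gives $1-t=o(1)$, so all other entries of its row and column are $o(1)$.

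Now take the non-large entry that maximizes $w_aU_{ba}^2$. If its row or column contains a large entry, it is $o(1)$. Otherwise maximality gives $z\le2w_at(1-t)$, and (13) becomes $w_at(1-t)(1+3t)\le CK^{-1/2}$. Hence all non-large entries are $o(1)$.

After relabeling, the large entries are $U_{kk}=1-o(1)$ for $k$ in a set $S\subset[K]$. Let $\Theta\in\mathbb R^{H\times K}$ have entries $\Theta_{kk}=w_kU_{kk}^3\ge1/(2R)$ for $k\in S$, and zero elsewhere. By Schur's test,
$$\Gamma=\Theta+E-\kappa\operatorname{diag}(\rho)U,\qquad\|E\|_{\ell^p\to\ell^p}=o(1)\ \text{ for all }p.\tag{14}$$

### B.3 The unmatched heads are small

Define
$$A=[K]\setminus S,\qquad B=\{h\notin S:\|u_h\|\ge1/K\}.$$
We show that $B$ is empty. Suppose that it is not. For $a\in[K]$, set
$$\ell_a=\sum_{b\in B}U_{ba}^2,\qquad F_a=\sum_{b\in B}w_aU_{ba}^4,\qquad F=\sum_aF_a,\qquad F'=\kappa\sum_{b\in B}\rho_b^2 .$$
All entries of the rows in $B$ are $o(1)$, so $F_a=o(1)$ for each $a$.

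**Step 1: these heads ignore the matched clusters.** Let $b\in B$ and $p\in\{2,4\}$. By (10), $\Gamma u_b=Ne_b$ differs from $N^\top e_b=U\Gamma^\top e_b$ by at most $2\varepsilon$. Moreover $\|\Gamma^\top e_b\|_2\le R\|u_b\|_6^3+\kappa\|u_b\|_2$. Thus (14) gives
$$\|\Theta u_b\|_p\le o(1)\|u_b\|_p+R\|u_b\|_6^3+2\kappa\|u_b\|_2+2\varepsilon .$$
We have $\|u_b\|_6^3\le\|u_b\|_\infty\|u_b\|_4$ and $\kappa\|u_b\|_2\le K^{-3/4}\|u_b\|_4$. Also $K^{-5/4}\le\|u_b\|_4\le\|u_b\|_2$. Hence the restriction of $u_b$ to $S$ satisfies
$$\|u_{b,S}\|_p=o(1)\,\|u_b\|_p,\qquad p\in\{2,4\}.\tag{15}$$

**Step 2: $F\ge1/C$.** By (15), $A$ is nonempty and
$$\sum_kw_kU_{bk}^4\ge\frac{\rho_b^2}{2R|A|}\qquad(b\in B).\tag{16}$$
Also $\sum_{b\in B}\rho_b\ge K-1-|S|-H/K^2\ge|A|-2$.

If $|A|\ge K/(20R)$, then Cauchy–Schwarz gives $F\ge(|A|-2)^2/(2R|A|H)\ge1/C$.

If $|A|<K/(20R)$, then (16) gives $\theta_b\ge9\kappa\rho_b^2$. Apply (11) with $x=(I-G)e_b$ and $y=Ge_b$. The argument of $\mathcal Q$ is $xu_b^\top$, where $x_b=1-\rho_b$ and $\sum_{h\ne b}x_h^2=\rho_b(1-\rho_b)$. By (9),
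$$3(1-\rho_b)^2\theta_b-\kappa\rho_b^2(1-\rho_b)\le(1-\rho_b)(\theta_b+11\varepsilon).$$
If $\rho_b\le1/2$, this implies $\frac72\kappa\rho_b^2\le11\varepsilon$, which contradicts $\kappa\rho_b^2\ge K^{-5}$. So $\rho_b>1/2$ for all $b\in B$. Since the entries of $u_b$ are $o(1)$, (15) forces $1/|A|=o(1)$. Then (16) gives $F\ge(|A|-2)/(4R|A|)\ge1/C$.

**Step 3: these heads fill most unmatched columns.** Let $Z=\Gamma^\top U-U^\top\Gamma$. By (10), the matrix $U^\top(N^\top-N)U=P\Gamma^\top U-U^\top\Gamma P$ has Frobenius norm at most $2\varepsilon$. Since $I-P$ has rank one, $\|Z\|_F\le C$.

For $a\in A$, we have $\Gamma^\top c_a=Ze_a+U^\top\Gamma e_a$ and $\Theta e_a=0$. By (14), $\|\Theta^\top c_a\|\le\|Ze_a\|+o(1)$. Therefore
$$1-\ell_a\le\pi_a+\sum_{h\in S}U_{ha}^2+\frac H{K^2}\le C\|Ze_a\|^2+o(1)\qquad(a\in A).$$
We sum over $a$, using this bound on $A$, (15) on $S$, and Step 2. This gives
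$$\sum_{a=1}^K(1-\ell_a)F_a=o(1)F,\qquad\kappa\sum_{a=1}^K\ell_a(1-\ell_a)=o(1).\tag{17}$$

**Step 4: averaging over rotations.** Let $\Pi_B$ be the coordinate projector on $B$, and let $y_a=\Pi_Bc_a$. For each $b\in B$ and $a\in[K]$, apply (11) with $x=e_b$ and $y=y_a$. We multiply by $U_{ba}^2$ and sum over $(b,a)$.

*The left side.* The argument of $\mathcal Q$ has rows $\xi_b=U^\top(y_a-U_{ba}e_b)$ and $\xi_h=-U_{ha}u_b$ for $h\in B\setminus\{b\}$. Its other rows vanish. We bound the three terms of $\mathcal Q$ in turn.

- In the first term, keep only the entry $(b,a)$ of the argument, which equals $\ell_a-U_{ba}^2$. Its square is at least $1-2(1-\ell_a)-2U_{ba}^2$. By (17), the total is at least $3F-o(1)F$.
- For the second term, $\sum_h\rho_h\|\xi_h\|^2\le\rho_b+\sum_{h\in B}\rho_hU_{ha}^2$. Since $\ell_a\le1$, the total is at least $-2F'$.
- For the third term, $\langle u_b,\xi_b\rangle=(G\Pi_BU)_{ba}-\rho_bU_{ba}$, and $\langle u_h,\xi_h\rangle=-U_{ha}G_{hb}$ for $h\in B\setminus\{b\}$. The sum of all their squares over $(b,a,h)$ is at most $5K$. The weights $U_{ba}^2$ are $o(1)$, so the total is $o(1)$.

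The left side is therefore at least $3F-2F'-o(1)F$.

*The right side.* By (10), $\operatorname{tr}(\Pi_BM)=F-F'+o(1)$. The terms containing $\varepsilon$ sum to $o(1)$. There are three other terms.

- The first is $\sum_{b,a}U_{ba}^2\ell_aM_{bb}$. Since $\theta_b\ge0$, it is at most $F-F'+o(1)$.
- The second is $\sum_a\ell_a\,y_a^\top My_a$. We have $\sum_a\ell_ay_ay_a^\top\preceq\Pi_BG\Pi_B\preceq\Pi_B$ and $y_a^\top Gy_a=\|U^\top y_a\|^2\ge\ell_a^2$. By (12) and (17), this term is at most
$$\operatorname{tr}(\Pi_BM')-2\kappa\sum_a\ell_a^3=\operatorname{tr}(\Pi_BM)+2\kappa\sum_a(\ell_a-\ell_a^3)=F-F'+o(1).$$
- The third is $-2\langle M_{BB},U_B^{\circ3}U_B^\top\rangle$, where $U_B$ consists of the rows in $B$ and the cube is entrywise. Schur's test gives $\|U_B^{\circ3}\|=o(1)$. By (12), the nuclear norm of $M_{BB}$ is at most $\operatorname{tr}M'_{BB}+2\le F+5$. So this term is $o(1)F$.

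Comparing the two sides gives $3F-2F'\le2F-2F'+o(1)F$, which is impossible for large $K$.

Hence $B$ is empty. It follows that $K-1=\sum_h\rho_h\le|S|+H/K^2$, so $|S|\ge K-1$.

### B.4 Accuracy of the matched heads

Fix $k\in S$, and put $\vartheta=\Theta_{kk}$ and $\chi=\sqrt{2(1-U_{kk})}=o(1)$. The off-diagonal parts of row $k$ and column $k$ of $U$ have norm at most $\chi$. So both $\Gamma e_k$ and $\Gamma^\top e_k$ equal $\vartheta e_k+O(\chi^3+\kappa)$. By (10), up to errors $O(\chi^3+K^{-1/2})$,
$$Mc_k\approx\Gamma Pe_k\approx\vartheta e_k,\qquad Me_k\approx U\Gamma^\top e_k\approx\vartheta c_k .$$
Thus $(M+\vartheta I)(c_k-e_k)=O(\chi^3+K^{-1/2})$. By (12), $M+\vartheta I\succeq I/C$. Since $\|c_k-e_k\|^2=\chi^2-\pi_k$, we get $\chi\le C(\chi^3+K^{-1/2})$. Hence
$$\|u_k-e_k\|,\ \|c_k-e_k\|\le\chi\le CK^{-1/2}.\tag{18}$$
This proves the first part of the theorem.

### B.5 Equal weights

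Let $w_k=1$ for all $k$. If $S=[K]$, the $S\times S$ block of $U^S$ is $I-\alpha\mathbf 1\mathbf 1^\top$ with $\alpha=1/K$. If $S=[K]\setminus\{j\}$, it has the same form with $\alpha=1/(K+\sqrt K)$, and $U^S_{kj}=-K^{-1/2}$ for $k\in S$. In the second case the nonzero rows form an orthonormal basis of $\mathbf 1^\perp$. In both cases $(U^S)^\top U^S=P$, and (18) holds for $U^S$.

Let $\Gamma^S$ be the gradient at $U^S$. For $z$ supported on $S$ with zero sum, $U^Sz=z$ and $\Gamma^Sz=(1-O(1/K))z$, with a factor independent of $z$. In the second case, the remaining direction of $\mathbf 1^\perp$ is $Pe_j$, and
$$U^SPe_j=-K^{-1/2}\mathbf 1_S,\qquad\Gamma^SPe_j=-K^{-1}\big(1-O(1/K)\big)\mathbf 1_S .$$
In both cases, therefore,
$$\Gamma^SP=U^S\Lambda^S,\qquad\text{with $\Lambda^S$ symmetric and }\Lambda^S\succeq\tfrac12K^{-1/2}P.\tag{19}$$
For $U$ itself, (10) and (12) give $\|\Gamma P-U\Lambda\|_F\le3\varepsilon$, with $\Lambda=U^\top MU\succeq-2\kappa P$.

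Put $\Delta=U-U^S$. Then $\Delta P=\Delta$, and the symmetric parts of $U^\top\Delta$ and $-(U^S)^\top\Delta$ both equal $\frac12\Delta^\top\Delta$. Hence
$$\langle\Gamma-\Gamma^S,\Delta\rangle\ge\tfrac12\operatorname{tr}\big(\Delta(\Lambda+\Lambda^S)\Delta^\top\big)-3\varepsilon\|\Delta\|_F\ge\big(\tfrac14K^{-1/2}-\kappa\big)\|\Delta\|_F^2-3\varepsilon\|\Delta\|_F .$$
For an upper bound, note that all non-large entries of $U$ and $U^S$ are $O(K^{-1/2})$, and that the map $u\mapsto\|u\|^2u$ is monotone. This gives
$$\langle\Gamma-\Gamma^S,\Delta\rangle\le3\sum_{k\in S}\Delta_{kk}^2+\frac CK\|\Delta\|_F^2 .$$
The columns $c_k$ and $c_k^S$ have equal norms, so $\langle c_k+c_k^S,\Delta e_k\rangle=0$. By (18), $|\Delta_{kk}|\le CK^{-1/2}\|\Delta e_k\|$ for $k\in S$. The upper bound is thus $\frac CK\|\Delta\|_F^2$. For large $K$, the two bounds give $\|\Delta\|_F\le24\sqrt K\,\varepsilon$.

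By (19), $U^S$ is a critical point. For $\Xi=\Omega U^S$ we have $\langle c_k^S,\Xi e_k\rangle=0$, so the same reasoning gives $\mathcal Q(\Xi)\le\frac CK\|\Xi\|_F^2$ at $U^S$. Hence
$$\frac{d^2}{dt^2}\Big|_{t=0}\Phi(e^{t\Omega}U^S)=\mathcal Q(\Xi)-\operatorname{tr}(\Xi\Lambda^S\Xi^\top)\le-\tfrac14K^{-1/2}\|\Omega U^S\|_F^2,\tag{20}$$
and $U^S$ is a strict local maximizer. Direct evaluation gives
$$4\Phi(U^{[K]})=K-5+o(1),\qquad4\Phi(U^{[K]\setminus\{j\}})=K-6+o(1),\tag{21}$$
which identifies the global maximizers. ∎

## Appendix C. Proofs of the recovery results

### C.1 Proofs of Theorems 3.4 and 3.6

By Lemma A.2, the iterates converge for almost every initialization, and (8) applies to the limit. The radius $r$ and the factor $4K\eta\beta^3r^4s^{-2}$ of Lemma 3.2 lie between $D^{-O(1)}$ and $D^{O(1)}$. Write $\bar\mu=rUJ$. For $q$ large, $\|\mu^\infty-\bar\mu\|_F\le rD^{-7}$, and $U$ is a $D^{-7}$-local maximizer of $\Phi$.

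Since $K\le D$, Theorem 3.3 applies. Its second part gives Theorem 3.4. Its first part gives Theorem 3.6, because $\bar\mu_k=rJ^\top u_k$ and $J^\top e_k=\sqrt{1-\pi_k}\,\nu_k/\|\nu_k\|$. ∎

For the whitened mixtures of Section 3.2, let $Z$ be the cluster label, $m_k=\mathbb E[X\mid Z=k]$ and $\Sigma_0=\sum_k\pi_km_km_k^\top$. Then $\|\Sigma_0-I\|\le D^{-C'}$. The vectors $\nu_k=\Sigma_0^{-1/2}m_k$ define a pair $(\Sigma,\tau)$ as in (1), with $\beta=1$ and $\sigma=0$. Moreover $\mathbb E\|X-\nu_Z\|^2\lesssim D^{-C'}$. By Cauchy–Schwarz, the third moments of $X$ and $\nu_Z$ differ by $\lesssim D^{-C'/2}$, as required.

### C.2 Proof of Theorem 3.5

By the argument above, after relabeling, $\mu$ lies within any prescribed inverse power of $D$ of some $\mu^S$, provided that $q$ is large. We show that $\mathcal R$ has at most one critical point that close to $\mu^S$, and then use symmetry.

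*Uniqueness.* Let $\mathfrak n$ be the normal space of $\mathcal M$ at $\mu^S$. Among skew-symmetric matrices, let $\mathfrak t$ be the orthogonal complement of $\{\Omega:\Omega\mu^S=0\}$. The map $\Omega\mapsto\Omega\mu^S$ identifies $\mathfrak t$ with the tangent space, and $\|\Omega\|_F^2\le2\|\Omega U^S\|_F^2$ on $\mathfrak t$. Define
$$\Psi(\mu)=\Big(\mathrm{proj}_{\mathfrak n}\nabla\mathcal R(\mu),\ \mathrm{proj}_{\mathfrak t}\big(\nabla\mathcal G(\mu)\,\mu^\top\big)\Big).$$
Since $\mathcal F$ is rotation invariant, $\Psi$ vanishes at every critical point of $\mathcal R$. Let $\Psi_0$ be the polynomial map obtained by replacing $(\mathcal R,\mathcal G)$ with $(f,g)$. By (5), $\|\Psi-\Psi_0\|_{C^1}\lesssim\delta$.

The differential $d\Psi_0(\mu^S)$ is block triangular, because $\nabla f$ vanishes on $\mathcal M$. A normal vector has the form $N=\mu^SY+N_\perp$, where $Y$ is symmetric on $V$ and $N_\perp$ has rows in $V^\perp$. At $\mu^S$, formula (7) holds with $Z=2(\eta I-\Sigma^2)\Pi^\perp$, so
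$$\nabla^2f(\mu^S)[N,N]\ge\tfrac4D\|N_\perp\|_F^2+8\eta^{3/2}r^4\|Y\|_F^2 .$$
The quadratic form of the tangent block is $\Omega\mapsto\frac{d^2}{dt^2}g(e^{t\Omega}\mu^S)|_{t=0}$. By (20), it is at least $D^{-O(1)}\|\Omega\|_F^2$.

Therefore $\|d\Psi_0(\mu^S)^{-1}\|\lesssim1$. There is then an absolute constant $C_1$ such that, for all large $q$,
$$\|d\Psi_0(\mu^S)^{-1}d\Psi(\mu)-I\|\le\tfrac12\qquad\text{whenever }\|\mu-\mu^S\|_F\le D^{-C_1}.$$
Thus $\Psi$ is injective on this ball, which contains at most one critical point.

*Symmetry.* The following isometries preserve the population risk and fix $\mu^S$:

- reflecting all heads through $V$;
- changing the sign of a head outside $S$;
- applying the same permutation of $S$ to the heads and to the centroids.

By uniqueness, they fix $\mu$. So all heads lie in $V$, and those outside $S$ vanish. For $k\in S$, the head $\mu_k$ is invariant under permutations of the centroids indexed by $S\setminus\{k\}$. It is thus a multiple of $\nu_k$ if $S=[K]$, and a combination of $\nu_k$ and $\nu_j$ otherwise. Transpositions within $S$ show that the coefficients do not depend on $k$.

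*Global minimizers.* They exist by coercivity, and they lie in $\mathbb B$ since $2\eta\|\mu\|_F^2\le\mathcal R(0)\le D$. Suppose that one of them is close to $\mu^S$ with $|S|=K-1$. Choose $O\in\mathrm O(H)$ with $O\mu^S=\mu^{[K]}$. Then $\mathcal R(O\mu)-\mathcal R(\mu)=\lambda(\mathcal G(O\mu)-\mathcal G(\mu))$. For $q$ large, this is negative by (5) and (21), a contradiction. ∎

### C.3 Proof of Proposition 3.7

Here $\Sigma=I$, $W_\star=I/2$ and $\tau(u)=\sum_k(\mathbb EY_k^3)\langle u,a_k\rangle^2a_k$. In the basis $(a_k)$, the points of $\mathcal M$ are $U/\sqrt2$ with $U^\top U=I$. The contrast is $\frac18\sum_{h,k}w_kU_{hk}^4$, where the weights $w_k=(\mathbb EY_k^3)^2$ lie between $D^{-2}$ and $D^{O(1)}$.

The derivations of (10), (11) and (13) apply with $P=I$ and $\kappa=0$, and the right side of (13) becomes $O(\varepsilon)$. Section B.2 then shows that every entry of an $\varepsilon$-local maximizer is within $D^{O(1)}\varepsilon^{1/4}$ of $\{0,\pm1\}$. The columns have unit norm, so for $\varepsilon$ a sufficiently small inverse power of $D$, each contains exactly one large entry. These entries lie in distinct rows. Lemma A.2 and (8) conclude. ∎

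### C.4 Proof of Proposition 4.1

For softmax heads, Theorem 3.4 gives $\|\mu^\infty\nu_k/r-U^Se_k\|\le1/K$. For $k\in S$, we have $U^S_{kk}\ge1-1/K$ and $\|U^Se_k\|\le1$. The first claim follows.

For linear heads, the risk $\mathcal F$ is rotation invariant, so the update commutes with $\mu\mapsto O\mu$. The law of $\mu^0$ is invariant under these maps, hence so is the law of $\mu^t$. When the vector $\mu^t\nu_k\in\mathbb R^H$ is nonzero, its direction is therefore uniform on the sphere. A coordinate of a uniform unit vector exceeds $z$ in absolute value with probability at most $2e^{-Hz^2/2}$. Take $z^2=6\log(H)/H$ and sum over the $HK\le H^2$ pairs $(h,k)$. ∎
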